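\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Retr}{\operatorname{Retr}}
\newcommand{\te}{\tilde\eta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Geometry-Free Rates for Nonconvex Federated Learning\\ on Compact Submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonality and similar constraints turn many learning tasks into optimization problems on a compact submanifold. Known federated methods for these problems become slower as the manifold becomes more curved. We show that this is avoidable. With $O(R)$ communication rounds and $O(N)$ stochastic gradients, and for arbitrarily heterogeneous clients, our algorithm reaches an expected squared Riemannian gradient norm of
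\[
O\Big(\frac{\ell\Delta}{R}+\Big(\frac{\ell\Delta\sigma}{N}\Big)^{2/3}+\frac{\sigma\sigma_0}{N}+\frac{\sigma_0^2}{NR}\Big).
\]
Here $\ell$ is the \emph{Euclidean} smoothness constant, $\sigma^2$ is the \emph{Riemannian} gradient variance, $\Delta$ is the initial gap, and $\sigma_0^2$ is the Euclidean variance at the starting point. No constant of the manifold enters the bound or the step sizes; curvature affects only the number of data-free retraction steps. The bound removes both the error floor and the geometric factors from the theorem of Zhang, Hu, So and Johansson, and it extends to partial participation. We prove that the two leading terms are optimal, and that no method restricted to function values and Riemannian gradients can satisfy such a bound.
\end{abstract}

\section{Introduction}
In federated learning (FL), a server and $n$ clients fit a common model while the data stay with the clients. When the model is a subspace basis or an orthogonal layer, the task takes the form
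\begin{equation}\label{eq:prob}
\operatorname*{minimize}_{x\in\M\subset\R^{d\times k}}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}F_i(x;\xi),
\end{equation}
where $\M$ is a compact smooth embedded submanifold without boundary. The distributions $\mathcal D_i$ are unrelated to each other. Finite datasets correspond to uniform $\mathcal D_i$.

Zhang, Hu, So and Johansson \cite[Theorem 4.3]{zhang} analyzed a projection method for \eqref{eq:prob} with $\tau$ local steps of batch size $b$ per round. In terms of the Riemannian gradient at the global iterates, their theorem gives
\begin{equation}\label{eq:old}
\frac1R\sum_{r=1}^R\E\|\grad f(x^r)\|^2=O\Big(\frac{\Omega^1}{\te R}+\frac{\sigma^2}{n\tau b}\Big),\qquad
\te\le\min\Big\{\frac1{24ML},\frac{\gamma}{6D_f},\frac1{D_fL_{\mathcal P}}\Big\}.
\end{equation}
Here $\Omega^1$ is at least the initial gap, $2\gamma$ is the proximal smoothness constant of $\M$, and $M=\max\{\operatorname{diam}(\M)/\gamma,2\}$. The constant $D_f$ bounds the Euclidean gradients and $L_{\mathcal P}$ bounds the second derivative of the projection. The Riemannian smoothness constant $L$ can exceed the Euclidean one, $\hat L$, by a term of order $D_f/\gamma$. Thus the first term of \eqref{eq:old} deteriorates with the geometry, and its cap on $\te$ does not improve with $\tau$. The second term does not vanish as $R\to\infty$.

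Three difficulties stand in the way of a better bound. {\bf (i)} Riemannian gradients vary quickly on a curved manifold even when the loss is linear, so a method built on them pays for $L$ rather than $\hat L$. {\bf (ii)} Euclidean gradients vary slowly, but their noise also has normal components, which $\sigma^2$ does not control. An error that is normal at one iterate can be tangent at the next. {\bf (iii)} Projecting an average of local models is stable only near $\M$, which ties the progress per round to $\gamma$.

\subsection{Contributions}
{\bf 1)} We propose an algorithm that estimates the gradient in the ambient space and corrects the estimate only along tangent spaces. It works with any retraction and uses no knowledge of $\gamma$, $D_f$ or $L_{\mathcal P}$.

{\bf 2)} We prove the bound in the abstract (Theorem~\ref{thm:main}). It combines the Euclidean smoothness constant with the Riemannian variance, which to our knowledge is new even for one client. For a gradient norm of $\epsilon$, it lowers the $O(\epsilon^{-4})$ sample complexity implied by \eqref{eq:old} to $O(\epsilon^{-3})$. Local steps reduce the number of rounds when the clients have similar Hessians. Partial participation is covered by Theorem~\ref{thm:partial}.

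{\bf 3)} We prove lower bounds on spheres that match both leading terms (Theorem~\ref{thm:lower}). We also show that the use of ambient gradients is necessary (Corollary~\ref{cor:sep}).

\subsection{Related work}
\textbf{Federated learning on manifolds.} Li and Ma \cite{lima} aggregate models through the exponential map and its inverse. The work \cite{zhang} uses a projection instead, and \cite{wang} gives a zeroth-order version with the same geometric restrictions on the step size. Huang et al.\ \cite{huang} allow partial participation. With $S$ clients per round they obtain a rate $O(1/\sqrt{SR})$, with constants depending on the manifold and the retraction. Pautrel et al.\ \cite{pautrel} analyze projected averaging under partial participation and give a privacy guarantee that is independent of the manifold. Recursive gradient estimators on compact submanifolds are studied in the decentralized setting in \cite{deng2} and for composite finite sums in \cite{nazhang}. They are built from Riemannian gradients and so meet difficulty (i).

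\textbf{Methods in Euclidean space.} Xu, Jin and Yang \cite{xu} obtain $O(\epsilon^{-3})$ samples for centralized problems with a nonconvex regularizer, including the indicator of a closed set. Their bound is free of geometry, but its leading term involves the full ambient variance, which is difficulty (ii). For unconstrained FL, the closest results are those of Murata and Suzuki \cite{murata} and Patel et al.\ \cite{patel}. We follow their design, in which many clients maintain a gradient estimate and one client takes local SARAH steps \cite{sarah}. In flat space our rates reduce to theirs, and we claim nothing new there.

\textbf{Techniques used here.} Our estimator modifies STORM \cite{storm}. Its analysis uses the energy argument for the least-mean-squares rule \cite{widrow,cesa}. Sampling a random point along a step is a device from nonsmooth optimization \cite{o2nc}. The lower bounds use the chain function of Carmon et al.\ \cite{carmon}, a variant of the noise of Arjevani et al.\ \cite{arjevani}, and the splitting of a chain between clients \cite{as,patel}.

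\section{Preliminaries}
\subsection{Optimization on manifolds}
We equip $\M$ with the Frobenius inner product, and write $P_x$ for the orthogonal projector onto the tangent space $T_x\M$. Then $\grad f(x)=P_x\nabla f(x)$; see \cite{boumal}. We fix $x^1\in\M$ and a number $\Delta>0$ with $f(x^1)-\min_\M f\le\Delta$.

\subsection{Feasible steps on $\M$}
The algorithm accesses $\M$ through $P_x$ and one further map.
\begin{assumption}\label{as:retr}
A measurable map $(x,s)\mapsto\Retr_x(s)\in\M$ is available such that, for some finite $\kappa$,
\[
\|\Retr_x(s)-x-s\|\le\kappa\|s\|^2\qquad\text{for all }x\in\M,\ s\in T_x\M .
\]
\end{assumption}
The value of $\kappa$ need not be known. Any smooth retraction on the tangent bundle qualifies, by Taylor's theorem for $\|s\|\le1$ and by boundedness of $\M$ for $\|s\|>1$. The exponential map is one example, so $\operatorname{dist}(x+s,\M)=O(\|s\|^2)$. Hence the projection of $x+s$ onto $\M$ also qualifies. So does any feasible point whose distance to $x+s$ is within a constant factor of the minimum.

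\section{Proposed algorithm}
Client $i$ evaluates a random field $g_i(x;\xi)\in\R^{d\times k}$. The main case is $g_i(x;\xi)=\nabla F_i(x;\xi)$. We write $g_i(x;\B)$ for its average over a batch $\B$ of independent samples. For a uniformly random set $\mathcal S$ of $S$ clients, with fresh batches $\B_i$ of size $\tau b$, put
\begin{equation}\label{eq:ghat}
\hat g(x)=\frac1S\sum_{i\in\mathcal S}g_i(x;\B_i).
\end{equation}
Full participation means $S=n$. Throughout, $\te=\eta\tau$, $\theta=1/(4\sqrt R)$ and $N=S\tau bR$.

\begin{algorithm}[ht]
\caption{Proposed algorithm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^1$, $R$, $\tau$, $b$, $\eta>0$, $\beta\in(0,1]$
\State Let $v^1$ be the average of $R$ independent copies of $\hat g(x^1)$
\For{$r=1,\dots,R$}
\State \textbf{Any one client $i$} receives $z_0=x^r$ and $u_0=v^r$
\For{$t=0,\dots,\tau-1$}
\State $z_{t+1}=\textsc{Slide}(z_t,u_t)$; denote the recorded pairs by $(p_{t,j},h_{t,j})$
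\State Draw $\B_t$ of size $b$ and set $u_{t+1}=u_t+g_i(z_{t+1};\B_t)-g_i(z_t;\B_t)$
\EndFor
\State Set $x^{r+1}=z_\tau$, draw $y^r=p_{t,j}$ with probability $h_{t,j}/\te$, and send both to the server
\State \textbf{Server} draws $\mathcal S^r$ and sends $x^r,x^{r+1},y^r$ to its members
\State \textbf{Each client $i\in\mathcal S^r$} draws $\B_i$ of size $\tau b$ and returns
\Statex \qquad\qquad $d_i=g_i(x^{r+1};\B_i)-(I-\beta P_{y^r})\,g_i(x^r;\B_i)$
\State \textbf{Server} sets $v^{r+1}=(I-\beta P_{y^r})v^r+\frac1S\sum_{i\in\mathcal S^r}d_i$
\EndFor
\State \textbf{Output:} $\hat x$ drawn uniformly from $y^1,\dots,y^R$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm description}
Each iteration of Algorithm~\ref{alg} has two rounds. In the first, one client moves the model by $\tau$ local steps. In the second, each participating client uploads one matrix to update the estimate $v^r$. Including initialization, the algorithm uses at most $3R$ rounds and $5N$ stochastic gradients.

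The routine $\textsc{Slide}(z,u)$ follows the gradient flow of the linear function $\ip u\cdot$ on $\M$ for time $\eta$. It starts with $p=z$ and remaining time $\rho=\eta$, and repeats the following while $\rho>0$.
\begin{enumerate}
\item Put $s=P_pu$. Let $h$ be the first of $\rho,\rho/2,\rho/4,\dots$ for which $p^+=\Retr_p(-hs)$ and $q=p^+-p+hs$ satisfy
\begin{equation}\label{eq:test}
\|q\|\le\theta h\|s\|,\qquad \|u\|\,\|q\|\le\tfrac14h\|s\|^2 .
\end{equation}
\item Record $(p,h)$, then set $p\leftarrow p^+$ and $\rho\leftarrow\rho-h$.
\end{enumerate}
It returns the final $p$. The recorded step sizes sum to $\eta$.

\subsection{Algorithm intuition and innovations}
{\bf 1) Curvature costs no data.} The vector $u$ is fixed during \textsc{Slide}, and \eqref{eq:test} does not involve the losses. Sharp bends of $\M$ force short steps, but these steps need no samples and no communication. Models are never averaged.

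{\bf 2) Ambient memory with tangent corrections.} The server update reads
\begin{equation}\label{eq:storm}
v^{r+1}=\hat g^r(x^{r+1})+(I-\beta P_{y^r})\big(v^r-\hat g^r(x^r)\big),
\end{equation}
where $\hat g^r$ is the copy of \eqref{eq:ghat} used in iteration $r$. This is STORM with the scalar $1-\beta$ replaced by the operator $I-\beta P_{y^r}$. Apart from differences, fresh noise enters only through $P_{y^r}$, so its size is governed by $\sigma$.

{\bf 3) Errors are paid for when they become tangent.} The ambient error $e$ of the estimate need not contract. However,
\begin{equation}\label{eq:energy}
\|(I-\beta P_y)e\|^2=\|e\|^2-\beta(2-\beta)\|P_ye\|^2\le\|e\|^2-\beta\|P_ye\|^2 .
\end{equation}
Since $y^r$ is a random point of the local path, the expected decrease in \eqref{eq:energy} is proportional to the tangent error along that path. This is the error that harms descent. Summing \eqref{eq:energy} bounds its total, however fast the tangent spaces turn.

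\section{Analysis}\label{sec:analysis}
Write $g_i(x)=\E g_i(x;\xi)$ and $g=\frac1n\sum_ig_i$.
\begin{assumption}\label{as:smooth}
Each $f_i$ is continuously differentiable and $P_xg_i(x)=\grad f_i(x)$ on $\M$. There is $\ell>0$ such that, for all $i$ and $x,y\in\M$,
\[
f(y)\le f(x)+\ip{g(x)}{y-x}+\frac\ell2\|y-x\|^2,\qquad \E\|g_i(x;\xi)-g_i(y;\xi)\|^2\le\ell^2\|x-y\|^2 .
\]
\end{assumption}
\begin{assumption}\label{as:var}
For all $i$ and $x\in\M$,
\[
\E\|P_x(g_i(x;\xi)-g_i(x))\|^2\le\sigma^2,\qquad \E\|g_i(x^1;\xi)-g_i(x^1)\|^2\le\sigma_0^2 .
\]
\end{assumption}
In \cite{zhang}, every sample loss has an $\hat L$-Lipschitz gradient on $\operatorname{conv}(\M)$, and the Riemannian variance is at most $\sigma^2$. As usual, we read the variance bound as holding at every point of $\M$. These conditions imply ours in two ways.
\begin{itemize}
\item[(E)] For $g_i(x;\xi)=\nabla F_i(x;\xi)$, we have $\ell=\hat L$ and may take $\sigma_0\le D_f$.
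\item[(R)] For $g_i(x;\xi)=\grad F_i(x;\xi)$, we have $\ell=L$ and $\sigma_0=\sigma$. Here $L$ is the constant of \cite[Lemma 4.2]{deng1} used in \eqref{eq:old}, for which the two inequalities of Assumption~\ref{as:smooth} hold sample by sample.
\end{itemize}
Let $\delta\in[0,2\ell]$ be a common Lipschitz constant of the maps $g_i-g$ on $\M$. The value $\delta=2\ell$ is always valid, so this places no restriction on the data. Define
\[
\ell_\tau:=\delta+\frac\ell\tau+\frac{\ell}{\sqrt{\tau b}}\le4\ell .
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:retr}, \ref{as:smooth} and \ref{as:var} hold, and let $S=n$. Put $(\lambda,\nu,\nu_0)=(\ell,\sigma,\sigma_0)/\sqrt{n\tau b}$ and choose
\begin{equation}\label{eq:par}
\beta=\min\Big\{1,\max\Big\{\Big(\frac{\lambda\Delta}{\nu^2R}\Big)^{2/3},\frac{\nu_0}{\nu R}\Big\}\Big\},\qquad
\te=\frac1{24}\min\Big\{\frac1{\ell_\tau},\frac{\sqrt\beta}{\lambda}\Big\},
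\end{equation}
with $\beta=1$ if $\nu=0$. Then for all $R,\tau,b\ge1$ and $N=n\tau bR$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E\|\grad f(\hat x)\|^2\le1200\Big[\frac{\ell_\tau\Delta}{R}+\Big(\frac{\ell\Delta\sigma}{N}\Big)^{2/3}+\frac{\sigma\sigma_0}{N}+\frac{\sigma_0^2}{NR}\Big].
\end{equation}
\end{theorem}

The right side tends to zero as $R\to\infty$ for any batch size, including $b=1$. The noise terms depend on $n$, $\tau$ and $b$ only through $N$, which is a linear speedup.

\textbf{Theoretical contributions.} With choice (E), none of $\gamma$, $M$, $L$, $L_{\mathcal P}$ appears in \eqref{eq:main}. The first term of \eqref{eq:old} is at least of order $(ML+D_f/\gamma+D_fL_{\mathcal P})\Delta/R$, and it is replaced by at most $O(\hat L\Delta/R)$. On the Stiefel manifold ${\rm St}(d,k)$, the factor $M$ alone is $4\sqrt k$. With enough local steps, $\hat L$ is further replaced by $\delta$.

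With choice (R), the bound is never worse than \eqref{eq:old}, up to a universal constant. Indeed, $(L\Delta\sigma/N)^{2/3}\le L\Delta/R+\sigma^2/(n\tau b)^2$.

The leading term of the sample complexity is $\ell\Delta\sigma\epsilon^{-3}$, whereas the approach of \cite{xu} has the ambient standard deviation in place of $\sigma$. For $F_i(x;\xi)=f_i(x)+\ip\xi x$ with centered isotropic $\xi$, the two differ by the factor $\sqrt{dk/\dim\M}$.

For partial participation, let $\pi=(n-S)/(n-1)$ and
\[
\zeta^2=\max_{x\in\M}\frac1n\sum_i\|\grad f_i(x)-\grad f(x)\|^2,\qquad\zeta_0^2=\frac1n\sum_i\|g_i(x^1)-g(x^1)\|^2 .
\]
Both are finite by compactness.

\begin{theorem}\label{thm:partial}
Under the same assumptions, let $1\le S<n$ and use \eqref{eq:par} with
\begin{equation}\label{eq:lam}
\lambda^2=\frac{\ell^2}{S\tau b}+\frac{\pi\delta^2}S,\qquad\nu^2=\frac{\sigma^2}{S\tau b}+\frac{\pi\zeta^2}S,\qquad\nu_0^2=\frac{\sigma_0^2}{S\tau b}+\frac{\pi\zeta_0^2}S .
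\end{equation}
Then
\begin{equation}\label{eq:gen}
\E\|\grad f(\hat x)\|^2\le1200\Big[\frac{\ell_\tau\Delta}{R}+\Big(\frac{\lambda\nu\Delta}{R}\Big)^{2/3}+\frac{\nu\nu_0}{R}+\frac{\nu_0^2}{R^2}\Big].
\end{equation}
\end{theorem}
The statistical term is $O((SR)^{-2/3})$, compared with $O((SR)^{-1/2})$ in \cite{huang}, and it is again free of geometric constants. The geometry shows up only in the following count.

\begin{proposition}\label{prop:cost}
Let $\mathcal E$ be the right side of \eqref{eq:main} or \eqref{eq:gen}. Averaged over the $\tau R$ calls, the expected number of steps recorded by \textsc{Slide} is at most
$1+8\kappa\eta\big(\max_\M\|g\|+3\sqrt{R\mathcal E}\big)$.
\end{proposition}
When the first term of $\mathcal E$ dominates, $R\mathcal E=O(\ell_\tau\Delta)$, so this count is bounded independently of $R$.

\section{Lower bounds}
We consider randomized methods that know $\M$ and all parameters, with unlimited computation and message size. Each client has a sequence of independent samples, which it sees only through queries. A query names a point $x\in\M$ and a new or previously used sample $\xi$, and returns $F_i(x;\xi)$ and $\nabla F_i(x;\xi)$. In a round, the server sends messages, and the clients make adaptive queries and reply. At the end the server outputs $\hat x\in\M$.

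An instance is \emph{admissible} if $\max_\M f-\min_\M f\le\Delta$ and the fields $g_i=\nabla F_i$ satisfy the conditions of Section~\ref{sec:analysis} with the given $\ell,\delta,\sigma$ and with $\sigma_0=\sigma$.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $\ell,\Delta,\sigma>0$, $0<\delta\le2\ell$ and $R,Q\ge1$. In each case below there is a Euclidean sphere $\M$, of suitable dimension and radius, and a finite family of admissible instances on it.
\begin{itemize}
\item[(a)] If $n\ge2$, every method with $R$ rounds and at most $Q$ queries has $\E\|\grad f(\hat x)\|^2\ge c\,\delta\Delta/R$ on some member of the family. The instances are noiseless.
\item[(b)] If $Q\ge\sigma^4/(\ell\Delta)^2$, every method with at most $Q$ queries has $\E\|\grad f(\hat x)\|^2\ge c\,(\ell\Delta\sigma/Q)^{2/3}$ on some member of the family. The clients have identical distributions.
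\end{itemize}
\end{theorem}

Suppose that $n\ge2$ and $\sigma_0\ge\sigma$. Suppose also that $\tau\ge\ell/\delta$ and $\tau b\ge\ell^2/\delta^2$, which is automatic for $\delta=2\ell$. Once $N\ge\max\{\sigma\sigma_0^3/(\ell\Delta)^2,\ \sigma_0^2/(\delta\Delta)\}$, the last two terms of \eqref{eq:main} are dominated by the first two. The minimax error over all compact submanifolds, with $3R$ rounds and $5N$ queries, is therefore
\[
\Theta\Big(\frac{\delta\Delta}{R}+\Big(\frac{\ell\Delta\sigma}{N}\Big)^{2/3}\Big).
\]

\begin{corollary}\label{cor:sep}
Let $n\ge2$, $R,Q\ge1$ and $B>0$. There are a compact submanifold and a finite family of noiseless instances with \emph{linear} losses and $\max f-\min f\le1$ with the following property. Every method with $R$ rounds and at most $Q$ queries, whose queries return only values and Riemannian gradients, has $\E\|\grad f(\hat x)\|^2\ge B$ on some member of the family.
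\end{corollary}
On these instances, Theorem~\ref{thm:main} applies with $\delta=\sigma=\sigma_0=0$ and any $\ell>0$. Algorithm~\ref{alg} thus reaches any prescribed accuracy in one iteration. In particular, no sharper analysis of the algorithm of \cite{zhang} can give \eqref{eq:main} with $\ell=\hat L$.

\section{Conclusions and limitations}
The worst-case numbers of rounds and samples for \eqref{eq:prob} have the same leading terms as in flat space. They are governed by the Euclidean smoothness constant and the Riemannian variance.

\textbf{Limitations.} The number of retractions still depends on curvature, and iterates must be exactly feasible. We do not know whether the lower-order terms containing $\sigma_0$ are sharp. Theorem~\ref{thm:lower}(b) concerns the mean-square smoothness of Assumption~\ref{as:smooth}, not the smaller class in which every sample loss is $\ell$-smooth. We do not claim that Theorem~\ref{thm:partial} is optimal. The step sizes use $\ell$, $\Delta$ and the noise levels, and we report no experiments.

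\appendix
\section{Appendix}
\subsection{Notations}
Fix an iteration $r$ and define
\[
e^r=v^r-g(x^r),\qquad s_{t,j}=P_{p_{t,j}}u_t,\qquad w_{t,j}=u_t-g(p_{t,j})-e^r .
\]
Thus $e^r$ is the error inherited from the server, and $w_{t,j}$ is the error added by local steps. Put $a_t=\eta^{-1}\sum_jh_{t,j}\|s_{t,j}\|^2$. The following are averages along the local path:
\begin{align*}
A^r&=\sum_{t,j}\frac{h_{t,j}}{\te}\|s_{t,j}\|^2=\frac1\tau\sum_ta_t,&
Y^r&=\sum_{t,j}\frac{h_{t,j}}{\te}\|P_{p_{t,j}}e^r\|^2,\\
W^r&=\sum_{t,j}\frac{h_{t,j}}{\te}\|w_{t,j}\|^2,&
G^r&=\sum_{t,j}\frac{h_{t,j}}{\te}\|\grad f(p_{t,j})\|^2 .
\end{align*}
A bar denotes the expected average over $r$, as in $\bar A=\frac1R\sum_r\E A^r$. By the choice of $y^r$ and $\hat x$, we have $\E\|\grad f(\hat x)\|^2=\bar G$.

By the assumptions and compactness, $\E\|g_i(x;\xi)\|^2$ is bounded on $\M$. Hence $v^r$ and $u_t$ are square integrable, and all the expectations above are finite. We treat both upper bounds together, using \eqref{eq:lam} with $\pi=0$ when $S=n$. In both cases $\lambda\le\ell_\tau$.

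\subsection{Preliminary lemmas}
\begin{lemma}\label{lem:slide}
The call $\textsc{Slide}(z_t,u_t)$ terminates after recording $J_t\le1+8\kappa\eta(\|u_t\|+\sqrt{Ra_t})$ steps. Each step satisfies $\|p^+-p\|\le\sqrt2\,h\|s\|$. Any two points visited in this call, endpoints included, have squared distance at most $2\eta^2a_t$. Any two points visited in iteration $r$ have squared distance at most $2\te^2A^r$.
\end{lemma}
\begin{proof}
Assumption~\ref{as:retr} gives $\|q\|\le\kappa h^2\|s\|^2$. So \eqref{eq:test} holds whenever $\kappa h(\|s\|/\theta+4\|u_t\|)\le1$. A recorded step with $h<\rho$ follows a rejection of $2h$, and therefore
\[
1<2\kappa h\,(\|s\|/\theta+4\|u_t\|).
\]
Since $\|s\|\le\|u_t\|$, such steps have size bounded below, and the call terminates. Every step but the last has $h<\rho$. Summing the last display and using $\sum_jh_{t,j}\|s_{t,j}\|\le\eta\sqrt{a_t}$ gives the bound on $J_t$.

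Next, $\|p^+-p\|\le(1+\theta)h\|s\|\le\sqrt2\,h\|s\|$ because $\theta\le1/4$. The distance bounds follow from the triangle and Cauchy--Schwarz inequalities.
\end{proof}

\begin{lemma}\label{lem:drift}
If $\te\ell_\tau\le1/24$, then $\E W^r\le\E A^r/96$, and $\E\|w_{t,0}\|^2\le\E A^r$ for every $t$.
\end{lemma}
\begin{proof}
Let $i$ be the working client, and set
\[
m_t=\sum_{t'<t}\big[g_i(z_{t'+1};\B_{t'})-g_i(z_{t'};\B_{t'})-g_i(z_{t'+1})+g_i(z_{t'})\big].
\]
The points $z_{t'}$ and $z_{t'+1}$ are determined before $\B_{t'}$ is drawn, so the summands are martingale differences. By Assumption~\ref{as:smooth} and Lemma~\ref{lem:slide},
\[
\E\|m_t\|^2\le\frac{\ell^2}b\sum_{t'<t}2\eta^2\,\E a_{t'}\le\frac{2\ell^2\te^2}{\tau b}\,\E A^r .
\]
Since $u_t=v^r+g_i(z_t)-g_i(z_0)+m_t$, we have
\[
w_{t,j}=\big[g(z_t)-g(p_{t,j})\big]+\big[(g_i-g)(z_t)-(g_i-g)(z_0)\big]+m_t .
\]
The map $g$ is $\ell$-Lipschitz by Jensen's inequality. Hence
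\[
\|w_{t,j}\|^2\le6\ell^2\eta^2a_t+6\delta^2\te^2A^r+3\|m_t\|^2 .
\]
For each $t$, the weights $h_{t,j}/\te$ sum to exactly $1/\tau$. Therefore
\[
\E W^r\le6\te^2\Big(\frac{\ell^2}{\tau^2}+\delta^2+\frac{\ell^2}{\tau b}\Big)\E A^r\le6\te^2\ell_\tau^2\,\E A^r\le\frac{\E A^r}{96}.
\]
For $j=0$ we have $p_{t,0}=z_t$. The first bracket then vanishes, and the same estimates give the second claim.
\end{proof}

\begin{lemma}\label{lem:desc}
If $\te\ell_\tau\le1/24$, then
\begin{align}
\E f(x^{r+1})&\le\E f(x^r)-\frac\te4\,\E A^r+2\te\,\E Y^r+2\te\theta^2\,\E\|e^r\|^2,\label{eq:desc}\\
\E G^r&\le4\,\E A^r+3\,\E Y^r.\label{eq:G}
\end{align}
\end{lemma}
\begin{proof}
Consider one recorded step and drop the indices. Then $p^+-p=-hs+q$ and $g(p)=u-e-w$. From \eqref{eq:test}, $s=P_pu$ and Lemma~\ref{lem:slide},
\begin{align*}
\ip u{p^+-p}&\le-\tfrac34h\|s\|^2,&
-\ip e{p^+-p}&\le h\|s\|\,(\|P_pe\|+\theta\|e\|),\\
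-\ip w{p^+-p}&\le\sqrt2\,h\|s\|\,\|w\|,&
\tfrac\ell2\|p^+-p\|^2&\le\ell\eta\,h\|s\|^2\le\tfrac1{24}h\|s\|^2 .
\end{align*}
The last inequality uses $\ell\eta=\te\ell/\tau\le\te\ell_\tau$. Insert these bounds in Assumption~\ref{as:smooth}, and apply $\|s\|X\le\frac18\|s\|^2+2X^2$ to the three error terms. This gives
\[
f(p^+)-f(p)\le h\Big(-\tfrac13\|s\|^2+2\|P_pe\|^2+2\theta^2\|e\|^2+4\|w\|^2\Big).
\]
Sum over the path and take expectations. Lemma~\ref{lem:drift} and $-\frac13+\frac1{24}\le-\frac14$ yield \eqref{eq:desc}.

Finally, $\grad f(p)=s-P_pe-P_pw$, so $G^r\le3(A^r+Y^r+W^r)$. Lemma~\ref{lem:drift} gives \eqref{eq:G}.
\end{proof}

\begin{lemma}\label{lem:est}
We have $\E\|e^1\|^2\le\nu_0^2/R$ and
\begin{equation}\label{eq:est}
\E\|e^{r+1}\|^2\le\E\|e^r\|^2-\beta\,\E Y^r+12\lambda^2\te^2\,\E A^r+3\beta^2\nu^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\varepsilon=\hat g^r-g$. Suppose that client $i$ holds independent random vectors with mean $\mu_i$ and variance at most $\varsigma^2$, and let $\mu=\frac1n\sum_i\mu_i$. Average $\tau b$ such vectors from each of $S$ clients drawn without replacement. The result has mean $\mu$, and by the law of total variance its variance is at most
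\[
\frac{\varsigma^2}{S\tau b}+\frac\pi S\cdot\frac1n\sum_i\|\mu_i-\mu\|^2 .
\]
Consequently, for fixed $x,y\in\M$, we have $\E\varepsilon(x)=0$ and
\begin{equation}\label{eq:noise}
\E\|\varepsilon(x)-\varepsilon(y)\|^2\le\lambda^2\|x-y\|^2,\qquad\E\|P_y\varepsilon(y)\|^2\le\nu^2,\qquad\E\|\varepsilon(x^1)\|^2\le\nu_0^2 .
\end{equation}
The last bound gives the claim on $e^1$.

Write $y=y^r$. By \eqref{eq:storm},
\[
e^{r+1}=(I-\beta P_y)e^r+\big[\varepsilon(x^{r+1})-\varepsilon(x^r)\big]+\beta P_y\big[\varepsilon(x^r)-\varepsilon(y)\big]+\beta P_y\varepsilon(y).
\]
Condition on everything up to and including the draw of $y$. The field $\varepsilon$ is independent of this information, so the last three terms have mean zero. By \eqref{eq:noise} and Lemma~\ref{lem:slide}, their sum has second moment at most
\[
3\big(2\lambda^2\te^2A^r+2\lambda^2\te^2A^r+\beta^2\nu^2\big).
\]
Bound the first term by \eqref{eq:energy}. Given the local path, $\|P_ye^r\|^2$ has mean $Y^r$. Taking expectations gives \eqref{eq:est}.
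\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:partial} and Proposition \ref{prop:cost}}
Define
\[
V=\frac{\nu_0^2}R+12\lambda^2\te^2R\bar A+3\beta^2\nu^2R,\qquad X=\frac\Delta{\te R},\qquad Z=\frac{\nu_0^2}{\beta R^2}+3\beta\nu^2 .
\]
Summing \eqref{eq:est} shows that $\E\|e^r\|^2\le V$ for all $r$, and that $\bar Y\le V/(\beta R)$. By \eqref{eq:par}, $12\lambda^2\te^2\le\beta/48$. Hence
\begin{equation}\label{eq:V}
\frac V{\beta R}\le\frac{\bar A}{48}+Z .
\end{equation}
Now sum \eqref{eq:desc}, divide by $\te R$, and use $\theta^2\le1/(\beta R)$:
\[
\frac{\bar A}4\le X+2\bar Y+2\theta^2V\le X+\frac{4V}{\beta R}\le X+\frac{\bar A}{12}+4Z .
\]
Thus $\bar A\le6X+24Z$. Then \eqref{eq:V} gives $\bar Y\le X/8+3Z/2$, and \eqref{eq:G} gives
\begin{equation}\label{eq:pre}
\bar G\le25X+101Z\le\frac{600\,\ell_\tau\Delta}R+\frac{600\,\lambda\Delta}{\sqrt\beta R}+\frac{101\,\nu_0^2}{\beta R^2}+303\,\beta\nu^2 .
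\end{equation}

It remains to insert $\beta$. In all cases, $\beta\nu^2\le(\lambda\nu\Delta/R)^{2/3}+\nu\nu_0/R$. If $\beta<1$, then
\[
\frac{\lambda\Delta}{\sqrt\beta R}\le\Big(\frac{\lambda\nu\Delta}R\Big)^{2/3},\qquad\frac{\nu_0^2}{\beta R^2}\le\frac{\nu\nu_0}R .
\]
If $\beta=1$, these two quantities are at most $\ell_\tau\Delta/R$ and $\nu_0^2/R^2$. Substituting into \eqref{eq:pre} proves \eqref{eq:gen}. For $S=n$, this is \eqref{eq:main}.

For Proposition~\ref{prop:cost}, we have shown that $25X+101Z\le\mathcal E$. Hence $\bar A\le\mathcal E$, and $V\le R\mathcal E$ by \eqref{eq:V}. Since $u_t=g(z_t)+e^r+w_{t,0}$, Lemma~\ref{lem:drift} shows that the average of $\E\|u_t\|$ over $r,t$ is at most $\max_\M\|g\|+2\sqrt{R\mathcal E}$. The average of $\E\sqrt{Ra_t}$ is at most $\sqrt{R\mathcal E}$. Lemma~\ref{lem:slide} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
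Symbols introduced in this subsection are local to it, and $C_0,C_1,C_2\ge1$ are universal constants.

\textbf{The chain.} As in \cite{carmon}, let $\Psi(a)=0$ for $a\le1/2$ and $\Psi(a)=\exp(1-(2a-1)^{-2})$ otherwise. Let $\Phi(a)=\sqrt e\int_{-\infty}^ae^{-s^2/2}ds$. Both functions are smooth, nonnegative and nondecreasing, and they are bounded together with their first two derivatives. Also $\Psi\ge1$ on $[1,\infty)$ and $\Phi'\ge1$ on $[-1,1]$. For $y\in\R^T$, with the convention $y_0=1$, define the \emph{links}
\[
H_j(y)=\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j),\qquad j=1,\dots,T,
\]
and put $H=\sum_jH_j$. We use three facts.
\begin{itemize}
\item $H_j(y)=0$ whenever $|y_{j-1}|\le1/2$.
\item Any sum of distinct links has absolute value at most $C_0T$, gradient norm at most $C_0\sqrt T$, and Hessian operator norm at most $C_0$. The last bound holds because the Hessian is tridiagonal with bounded entries.
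\item If $|y_T|<1$ and $j\ge1$ is the first index with $|y_j|<1$, then $\partial_jH(y)\le-1$. Indeed, $\partial_jH_j\le-1$ and $\partial_jH_{j+1}\le0$.
\end{itemize}

\textbf{Placing the chain on a sphere.} A maximizer on a compact manifold is also stationary, so both extremes must be hidden. Put $K=64C_0^2T$ and $\varrho^2=8K$, and let
\[
\M=\{(w,t)\in\R^{DT}\times\R:\|w\|^2+t^2=\varrho^2\}.
\]
Let $u_1,\dots,u_T$ be independent, where $u_j$ is supported on the $j$th block of $D$ coordinates and has independent uniform entries $\pm D^{-1/2}$ there. The matrix $U=[u_1,\dots,u_T]$ has orthonormal columns and takes finitely many values. For $\phi:\R^T\to\R$, set
\[
\mathcal L\phi(w,t)=\frac t\varrho\big(\phi(U^\top w)-K\big).
\]
On $\operatorname{conv}(\M)$, we have $\|\nabla^2\mathcal L\phi\|_{\rm op}\le\|\nabla^2\phi\|_{\rm op}+\|\nabla\phi\|/\varrho$, with the right side evaluated at $U^\top w$. In both parts the global loss is $f=\mathcal LH$. It satisfies $\max_\M f-\min_\M f\le4K$.

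\begin{lemma}\label{lem:sphere}
If $(w,t)\in\M$ and $|\ip{u_T}w|<1$, then $\|\grad f(w,t)\|\ge1/4$.
\end{lemma}
\begin{proof}
Put $y=U^\top w$ and $\Gamma=H(y)-K$, so that $K/2\le|\Gamma|\le2K$. We have $\nabla f=(tU\nabla H(y),\Gamma)/\varrho$.

If $t^2\ge\varrho^2/2$, take $j$ with $|y_j|<1$ and $\partial_jH(y)\le-1$. The vector $(tu_j,-y_j)/\varrho$ is tangent and has norm at most one. Its inner product with $\nabla f$ is
\[
\frac{t^2}{\varrho^2}\,\partial_jH(y)-\frac{y_j\Gamma}{\varrho^2}\le-\frac12+\frac14 .
\]
If $t^2<\varrho^2/2$, use the unit tangent vector $(-tw/\|w\|,\|w\|)/\varrho$. Its inner product with $\nabla f$ has absolute value at least
\[
\frac{|\Gamma|\,\|w\|}{\varrho^2}-\frac{t^2}{\varrho^2}\|\nabla H(y)\|\ge\frac{\sqrt K}8-\frac{C_0\sqrt T}2=\frac{C_0\sqrt T}2\ge\frac12 .\qedhere
\]
\end{proof}

\textbf{A coupling argument.} Let $O_m=\{y:|y_j|<1/4\text{ for all }j>m\}$, which is an open set. In each part we run the method against a modified oracle. We attach an index $m$ to every query and to the output, with two properties.
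\begin{itemize}
\item[(P1)] For each $j$, the event $m<j$, and on this event the point $(w,t)$, are determined by $u_1,\dots,u_{j-1}$, the samples and the method's randomness.
\item[(P2)] If $U^\top w\in O_m$, the modified answer equals the true answer.
\end{itemize}
For fixed $w$ with $\|w\|\le\varrho$, we have $\E\ip{u_j}w^2\le\varrho^2/D$. By (P1) and Chebyshev's inequality,
\[
\Pr\big(m<j,\ |\ip{u_j}w|\ge1/4\big)\le16\varrho^2/D .
\]
Take $D$ large in terms of $n,R,Q,T$. A union bound then shows that, with probability at least $3/4$, every query and the output lie in their sets $O_m$. On this event the modified and true runs coincide, by (P2) and induction.

We will check that the output has index $m<T$ with probability at least $3/4$. Lemma~\ref{lem:sphere} then gives $\|\grad f(\hat x)\|\ge1/4$ with probability at least $1/2$. Hence $\E\|\grad f(\hat x)\|^2\ge1/32$ for some fixed $U$.

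\textbf{Scaling.} Replace each loss $F$ by $\alpha\mu F(\cdot/\mu)$ on $\mu\M$, where $\alpha\mu=\Delta/(4K)$. The gap becomes at most $\Delta$. Gradients are multiplied by $\alpha$, and their Lipschitz constants by $\alpha/\mu=4K\alpha^2/\Delta$. The lower bound becomes $\alpha^2/32$.

\textbf{Part (a).} Let $T=R+1$. Split the clients into two groups of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. One group owns the odd links and the other owns the even links. A client in a group of size $n'$ has the loss
\[
f_i=\mathcal L\Big(\frac n{n'}\sum_{j\text{ owned}}H_j\Big).
\]
Since $\mathcal L$ is affine, these losses average to $\mathcal LH$. Since $n/n'\le3$, each is $C_1$-smooth on $\operatorname{conv}(\M)$.

In round $r$, give a client's queries the index $m\in\{r-1,r\}$ that has the parity of its links. The modified oracle keeps only its links $j\le m$. All messages sent before round $r$ depend on $U$ only through $u_1,\dots,u_{r-1}$, which gives (P1). On $O_m$ the links $j\ge m+2$ vanish, and the client does not own link $m+1$. This gives (P2). The output has index $R<T$.

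Choose $\alpha/\mu=\delta/(2C_1)$. Then each $\nabla f_i$ is $\delta/2$-Lipschitz, so the instance is admissible. Moreover, $\alpha^2=\delta\Delta/(8C_1K)$, which is at least a universal constant times $\delta\Delta/R$.

\textbf{Part (b).} Fix smooth functions $\omega,\chi:\R\to[0,1]$ as follows. The function $\omega$ is $0$ on $[-1/4,1/4]$ and $1$ outside $(-1/2,1/2)$. The function $\chi$ is $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$. Define
\[
\Sigma_j(y)=\sum_{l\ge j}\omega(y_l),\qquad N_j=\chi(\Sigma_j)H_j .
\]
Nonnegativity of $\omega$ implies $(\omega')^2\le2\|\omega''\|_\infty\,\omega$. So $\|\nabla\Sigma_j\|^2\le\|\omega''\|_\infty$ wherever $\Sigma_j\le1/2$. Also, $\nabla^2\Sigma_j$ is diagonal with bounded entries. Hence the value, gradient norm and Hessian operator norm of $N_j$ are bounded by a universal constant.

The support of $N_j$ lies in the closed set $\{|y_{j-1}|\ge1/2,\ \Sigma_j\le1/2\}$. These sets are pairwise disjoint, because $|y_{j-1}|\ge1/2$ forces $\Sigma_{j'}\ge1$ for $1\le j'<j$.

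Let $1\le T\le4Q$ and $p=T/(4Q)$. A sample $\xi\in\{0,1\}^T$ has independent Bernoulli$(p)$ entries, and every client uses
\[
F(\cdot;\xi)=\mathcal L\phi_\xi,\qquad\phi_\xi=\sum_j\big[H_j+(\xi_j/p-1)N_j\big].
\]
Then $\E F=\mathcal LH=f$. Near any point at most one $N_j$ is nonzero, and $\E(\xi_j/p-1)^2=(1-p)/p$. So on $\operatorname{conv}(\M)$,
\[
\E\|\nabla F-\nabla f\|^2\le C_2^2\,\frac{1-p}p,\qquad\E\|\nabla^2F\|_{\rm op}^2\le\frac{C_2^2}p .
\]
Integrating along chords gives Assumption~\ref{as:smooth} with constant $C_2/\sqrt p$.

We may regard the method as making its $Q$ queries one at a time, with all earlier answers known. The modified oracle keeps a counter $m$, initially $0$. The index of a query, or of the output, is the current value of the counter. While $m<T$, the oracle answers with $\phi_\xi(y)$ replaced by
\[
\sum_{j\le m}\big[H_j+(\xi_j/p-1)N_j\big](y_1,\dots,y_m,0,\dots,0)+\frac{\xi_{m+1}}p\,H_{m+1}(y).
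\]
It then increases $m$ by one if $\xi_{m+1}=1$. Once $m=T$, it answers truthfully.

The answer involves $u_{m+1}$ only when the counter increases, and it involves no later $u_j$. This gives (P1). On $O_m$ we have $N_{m+1}=H_{m+1}$, all later links vanish, and the terms $j\le m$ do not depend on $y_{m+1},\dots,y_T$. This gives (P2).

The bit $\xi_{m+1}$ of the queried sample has either never been used or has already been found to be zero. So each query increases the counter with conditional probability at most $p$. By Markov's inequality, the counter reaches $T$ with probability at most $pQ/T=1/4$.

The scaled instance is admissible for
\[
\alpha^2=\min\Big\{\frac{\sigma^2p}{C_2^2(1-p)},\ \frac{\ell\Delta\sqrt p}{4KC_2}\Big\},
\]
where the first entry is infinite if $p=1$. Put $T_*=(\ell\Delta/\sigma^2)^{2/3}Q^{1/3}$, which is at least one by hypothesis, and choose $T=\min\{\lceil T_*\rceil,4Q\}$. The first entry is then infinite or at least $\sigma^2T_*/(4C_2^2Q)$. Since $T\le2T_*$, the second entry is at least a universal constant times $\ell\Delta/\sqrt{T_*Q}$. Finally,
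\[
\frac{\sigma^2T_*}Q=\frac{\ell\Delta}{\sqrt{T_*Q}}=\Big(\frac{\ell\Delta\sigma}Q\Big)^{2/3},
\]
which completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:sep}}
Apply Theorem~\ref{thm:lower}(a) with $\Delta=1$ and $\delta=\ell=4BR/c$. Let $\psi_1,\dots,\psi_J$ list all local losses that occur in the resulting finite family on the sphere $\M$. Define
\[
\iota(x)=\big(x,\epsilon\psi_1(x),\dots,\epsilon\psi_J(x)\big),\qquad\M'=\iota(\M),
\]
with $\epsilon>0$ so small that $\|D\iota(x)\|_{\rm op}\le2$ on $\M$. Then $\M'$ is a compact smooth submanifold. Each $\psi_j$ equals $\psi_j'\circ\iota$, where $\psi_j'$ is $1/\epsilon$ times a coordinate and so is linear. By the chain rule,
\[
\grad\psi_j(x)=D\iota(x)^*\grad\psi_j'(\iota(x)).
\]
The map $D\iota(x):T_x\M\to T_{\iota(x)}\M'$ is a bijection that does not depend on the instance. So a method that sees only values and Riemannian gradients on $\M'$ can be simulated on $\M$, with the same rounds and queries.

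Let $f'$ be the global loss on $\M'$. The same identity gives $\|\grad f(x)\|\le2\|\grad f'(\iota(x))\|$. On some instance, therefore, $\E\|\grad f'(\hat x)\|^2\ge c\delta/(4R)=B$. \qed

\end{document}
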